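\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\im}{{\rm i}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\begin{document}

\centerline{\LARGE\bf On the moduli of the entries and the}
\medskip
\centerline{\LARGE\bf eigenvalues of large Haar unitaries}
\bigskip\bigskip

\begin{quote}
For an $n\times n$ Haar unitary $U$, the spectrum and the moduli of all
the entries are shown to be asymptotically independent in total
variation. The distance from independence is asymptotic to
$e^{-1}\sqrt{2/(\pi n)}$. The total variation distance between the
moduli of the entries of $U^m$ and those of $U$ tends to zero if and
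only if $m=o(\sqrt n)$. Behind these results is a theorem on a uniformly
chosen unitary with prescribed, sufficiently evenly spread eigenvalues:
it becomes asymptotically Haar distributed when its rows are multiplied
by independent uniform phases.
\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A unitary matrix $S\in\cU(n)$ has a spectrum $\spec S$, which consists
of $n$ unordered points of the unit circle. It also has an array of
moduli, which we denote by
\[
|S|=(|S_{ij}|)_{i,j=1}^n .
\]
If the rows of $S$ are multiplied by numbers of modulus one, then $|S|$
stays fixed and the spectrum moves.

Let $U$ be distributed according to the Haar probability measure
$\gamma$ of $\cU(n)$. Petz and R\'effy \cite{PR} derive the asymptotic
normality of the traces $\Tr U^m$ from the invariance under such phases
and from the moments of the moduli $|U_{ij}|$. They also prove that high
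powers of the eigenvalues are independent and uniform. This suggests two
questions. How much does $|U|$ know about $\spec U$? And how large must
$m$ be before the moduli reveal that $U^m$ is not a Haar unitary?

A count of dimensions leaves no spare room for independence. Both $|U|$
and $\spec U$ are invariant under conjugation by diagonal unitaries, so
together they depend on at most $n^2-n+1$ parameters. The moduli take up
$(n-1)^2$ of these and the spectrum takes the remaining $n$.
Nevertheless, if $V$ is an independent copy of $U$ and
$1\le m=o(\sqrt n)$, we prove that
\begin{equation}\label{main}
\dtv\big((|U^m|,\spec U),\,(|V|,\spec U)\big)
=(1+o(1))\,\frac{2me^{-1/m}-m+1}{\sqrt{2\pi n}}
\end{equation}
as $n\to\infty$. Here $\dtv$ is the total variation distance of the
distributions. The case $m=1$ answers the first question.

In Sect.~2 we estimate the relative dimension of the zero weight space
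in the irreducible representations of $\cU(n)$, with constants that do
not depend on $n$. Sect.~3 deals with $\sum_i|U_{ii}|^2$, which carries
the main term of (\ref{main}). The central result is in Sect.~4. It
compares $\gamma$ with a conjugacy class multiplied by random phases,
and the error is controlled by an explicit function of the eigenvalues.
In Sect.~5 we deduce (\ref{main}) and show that $\sqrt n$ is the exact
order of the threshold in the second question. In Sect.~6 we return to
$m=1$. There we also see that independence fails completely once the
argument of a single diagonal entry is added to the moduli.

The traces of powers were studied by Diaconis and Shahshahani
\cite{DS,DE}, and the eigenvalues of all powers were described by Rains
\cite{Rains}. We use both results. For the entries, total variation
approximation has been studied for blocks. In the orthogonal case a
rescaled $p\times q$ block is close to a Gaussian matrix when $pq=o(n)$
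\cite{Jiang,JM,Stewart}. We know of no earlier result on the joint
distribution of the whole spectrum and all $n^2$ moduli in this metric.
Our starting point is the familiar $L^2$ method for random walks on
groups \cite{DS81}. Because the dimensions match exactly, it has to be
combined with a smoothing argument, and it needs a bound on weight
multiplicities with the exact exponent. We obtain this bound from the
log-concavity theorem of Huh, Matherne, M\'esz\'aros and St.~Dizier
\cite{HMMS}. Estimates of maximal multiplicities for large highest
weights are given by Etingof and Rains \cite{ER}, and other bounds for
Kostka numbers by Leake and Zhang \cite{LZ}.

A fixed unitary $S$ with random phases is a basic model for quantum
graphs \cite{KS}. Tanner \cite{Tanner} proposed that its eigenvalue
statistics are those of a circular ensemble when the stochastic matrix
$(|S_{ij}|^2)$ has a large enough spectral gap, and Berkolaiko
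\cite{Berk} estimated this gap for Haar distributed $S$. We show that
for most $S$ the entire joint eigenvalue distribution is close to that
of a Haar unitary. Our results also bear on the multiplicative inverse
eigenvalue problem. Friedland \cite{Fried} solved it with complex
diagonal multipliers, for matrices with nonzero principal minors. We
obtain unitary multipliers, for most $S$ and evenly spread target
eigenvalues. For instance, outside a set of Haar measure $O(1/n)$, every
unitary can be rephased so that its eigenvalues are exactly the $n$th
roots of unity.

\section{Haar unitaries and random phases}

Throughout the paper $n\ge2$ and $\cT$ is the group of diagonal
unitaries. The random matrices $U,V,D$ are independent, $U$ and $V$ are
Haar unitaries, and $D$ is uniform on $\cT$. The letters $C,c$ stand for
positive absolute constants whose values may change. The total variation
norm of a signed measure is $\|\cdot\|_1$, so that
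$\dtv(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

The irreducible representations $\pi_\lambda$ of $\cU(n)$ are labelled
by integer vectors $\lambda_1\ge\dots\ge\lambda_n$. Let $\chi_\lambda$
be the character and $d_\lambda$ the dimension. We use the
Hilbert--Schmidt metric on the group. The matrix coefficients of
$\pi_\lambda$ are eigenfunctions of the Laplacian with eigenvalue
$-c_\lambda$, where
\[
c_\lambda=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).
\]
The operator $P_\lambda=E\pi_\lambda(D)$ is the projection onto the zero
weight space. It vanishes unless $\sum_i\lambda_i=0$. In that case we
call $\lambda$ {\it balanced} and write $|\lambda|$ for the sum of its
positive coordinates. Since $\sum_j|\lambda_i-\lambda_j|\ge n|\lambda_i|$,
a balanced $\lambda$ satisfies
\begin{equation}\label{casimir}
c_\lambda\ge n|\lambda|+4|\lambda|^2/n .
\end{equation}
All sums over $\lambda$ below run over balanced vectors. Put
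\[
q_\lambda=\frac{\Tr P_\lambda}{d_\lambda},\qquad
a_\lambda(S)=\Tr\big(P_\lambda\pi_\lambda(S)\big)=E\chi_\lambda(DS).
\]
By Schur's relations the functions $a_\lambda$ are orthogonal in
$L^2(\gamma)$, and
\begin{equation}\label{norm}
E|a_\lambda(U)|^2=q_\lambda .
\end{equation}
The only vector with $|\lambda|=1$ is $(1,0,\dots,0,-1)$. For it
$\chi_\lambda(S)=|\Tr S|^2-1$, $c_\lambda=2n$, $q_\lambda=1/(n+1)$, and
$a_\lambda$ is the function
\[
a(S)=\sum_{i=1}^n|S_{ii}|^2-1 .
\]

We need two estimates for $q_\lambda$. The first is useful for small
$|\lambda|$. It comes from the truncations of $VDV^*$, which has the
distribution of a high power of $U$.

\begin{lemma}\label{small}
Let $n\ge8$, let $\lambda\ne0$ be balanced and put
$j=\min(|\lambda|,\lfloor n/2\rfloor)$. Then
\[
q_\lambda\le\min(6j/n,\,4/5)^j .
\]
\end{lemma}

\begin{proof}
Let $W=VDV^*$ and let $W_{[r]}$ be its upper left $r\times r$ block.
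Schur's lemma gives $E\pi_\lambda(W)=q_\lambda I$. Evaluating this on a
highest weight vector, we get
\[
q_\lambda=E\Big((\det W)^{\lambda_n}
\prod_{r=1}^{n-1}(\det W_{[r]})^{\lambda_r-\lambda_{r+1}}\Big).
\]
Put $r^*=\min(r,n-r)$. Complementary principal minors of a unitary have
the same modulus, so $|\det W_{[r]}|$ is distributed as
$|\det W_{[r^*]}|$. With the median $b=\lambda_{\lceil n/2\rceil}$, set
\begin{equation}\label{s}
s=\sum_{r=1}^{n-1}r^*(\lambda_r-\lambda_{r+1})
=\sum_i|\lambda_i-b|\le2|\lambda| .
\end{equation}
By H\"older's inequality there is an integer
$1\le\kappa\le\min(s,n/2)$ such that
$q_\lambda\le E|\det W_{[\kappa]}|^{s/\kappa}$. Note that $n|b|\le s$.
So if $s<n$, then $b=0$ and $s=2|\lambda|=2j$. If $s\ge n$, then
$j=\lfloor n/2\rfloor$. In both cases $s\ge2j$ and $\kappa\le2j$. The
inequality of the means for the singular values, followed by convexity,
gives
\[
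q_\lambda\le E\Big(\frac1\kappa\sum_{i,l\le\kappa}|W_{il}|^2\Big)^j
\le EY^j,\qquad Y=\sum_{i\le\kappa}|W_{i1}|^2 .
\]

We have $W_{11}=\sum_i|V_{1i}|^2D_{ii}$. If $\Gamma$ is an independent
gamma variable of parameter $n$, then $\Gamma W_{11}$ is distributed as
a sum of $n$ independent exponential variables with uniform phases. Thus
$E\exp(t\re\Gamma W_{11})=(1-t^2)^{-n/2}$. Comparing coefficients and
using rotation invariance, we find in terms of rising factorials
\[
E|W_{11}|^{2p}=\frac{4^p\,p!\,(n/2)_p}{(n)_{2p}}
=\frac{p!}{((n+1)/2)_p}.
\]
Hence $1-|W_{11}|^2$ has the distribution ${\rm Beta}(\frac{n-1}2,1)$.
Given $W_{11}$, the rest of the first column is uniform on a sphere. So
$1-Y$ is the product of $1-|W_{11}|^2$ and an independent
${\rm Beta}(n-\kappa,\kappa-1)$ variable, which equals $1$ if
$\kappa=1$.

Put $h=n/2-1$. Beta variables increase stochastically in the first
parameter, and the product of independent ${\rm Beta}(h,1)$ and
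${\rm Beta}(h+1,\kappa-1)$ variables is ${\rm Beta}(h,\kappa)$.
Therefore $Y$ is stochastically smaller than ${\rm Beta}(\kappa,h)$, and
\[
EY^j\le\prod_{i=0}^{j-1}\frac{\kappa+i}{\kappa+i+h}
\le\Big(\frac{3j}{3j+h}\Big)^j\le\min(6j/n,\,4/5)^j. \qedhere
\]
\end{proof}

We call a distribution on $\mathbb Z$ log-concave if its support is a
finite interval and $p(x)^2\ge p(x-1)p(x+1)$. The next fact is standard.

\begin{lemma}\label{lc}
If $X$ is log-concave and $EX=0$, then the quantities $1/P(X=0)$,
$1+E|X|$ and $1+(EX^2)^{1/2}$ agree up to absolute constant factors.
\end{lemma}

\begin{proof}
Let $p_*=p(x_0)$ be the largest probability and $L=\lceil e/p_*\rceil$.
Unimodality gives $p(x_0\pm L)\le p_*/e$, so
$p(x)\le p_*e^{1-|x-x_0|/L}$ and $EX^2\le E(X-x_0)^2\le C/p_*^2$.
Markov's inequality gives $p_*(4E|X|+1)\ge1/2$.

It remains to compare $p(0)$ with $p_*$. We may assume that $x_0>0$ and
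$p(0)=p_*e^{-u}$ with $u>0$. Then $p(-i)\le p(0)e^{-ui/x_0}$ for
$i\ge0$, and
\[
p(0)x_0^2/2\le EX_+=EX_-\le p(0)x_0^2/u^2 .
\]
Hence $u\le\sqrt2$.
\end{proof}

\begin{lemma}\label{large}
For every balanced $\lambda\ne0$,
\[
q_\lambda\le\big(Cn/\sqrt{c_\lambda}\big)^{n-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $q_\lambda>0$. Let $w\in\mathbb Z^n$ be a random
weight of $\pi_\lambda$, chosen with probability proportional to its
multiplicity. Its coordinates are exchangeable and have sum zero. Put
\[
A_k=\{w_{k+1}=\dots=w_n=0\},\qquad
p_k=P(w_k=0\mid A_k)=P(A_{k-1})/P(A_k).
\]
Then $q_\lambda=p_2\cdots p_n$, so it suffices to prove
\begin{equation}\label{step}
c_\lambda\le Cn^2/p_{k+1}^2\qquad(1\le k\le n-1).
\end{equation}

We use the following results. Schur polynomials are denormalized
Lorentzian, that is, they become Lorentzian when each $x^\mu$ is replaced
by $x^\mu/\mu!$ \cite[Theorem 3]{HMMS}. This class is closed under
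identifying two variables and under taking the coefficient of a power of
one variable. Its members in two variables have log-concave coefficients
without internal zeros \cite[Proposition 4.2, Lemmas 4.7 and 4.8]{BLP}.
The generating function of $w$ is a Schur polynomial up to a monomial
factor. Consequently Lemma \ref{lc} applies to $w_k$ given $A_k$, to
$w_{k+1}+w_{k+2}$ given $A_{k+2}$, and to the distribution proportional
to
\[
g(b)=P(w_{k+1}=b,\ w_{k+2}=-b,\ A_{k+2}).
\]
All three have mean zero by symmetry.

Let $L_{ij}$ be the operators representing the matrix units, so that
$\sum_{i,j}L_{ij}L_{ji}=c_\lambda I$. Let $\mathcal H$ be the sum of the
weight spaces whose weights satisfy $A_k$. Taking the normalized trace
on $\mathcal H$, we obtain
\[
c_\lambda=kE(w_k^2\mid A_k)+\sum_{i<j}t_{ij},
\]
where $t_{ij}$ is the normalized trace of $L_{ij}L_{ji}+L_{ji}L_{ij}$.
As in the proof of Freudenthal's formula, iterating
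$[L_{ij},L_{ji}]=L_{ii}-L_{jj}$ shows that the trace of $L_{ji}L_{ij}$
on the space of weight $\mu$ is
\begin{equation}\label{freud}
d_\lambda\sum_{b\ge1}E\big(w_i-w_j;\ w=\mu+b(e_i-e_j)\big).
\end{equation}
We distinguish three cases.

First let $i<j\le k$. Then $\mathcal H$ is invariant under the
$\mathfrak{sl}_2$ generated by $L_{ij}$ and $L_{ji}$. Hence
$t_{ij}=E((w_i-w_j)^2\mid A_k)\le4E(w_k^2\mid A_k)$. For a weight $\mu$
satisfying $A_k$, consider the $|\mu_k|+1$ vectors
\[
(\mu_1,\dots,\mu_{k-1},\mu_k-b,b,0,\dots,0),
\qquad b\text{ between $0$ and }\mu_k.
\]
Each of them determines $\mu$, and has multiplicity at least that of
$\mu$ by $\mathfrak{sl}_2$ theory. So $P(A_{k+1})\ge E(1+|w_k|;A_k)$,
that is, $1+E(|w_k|\mid A_k)\le1/p_{k+1}$. Lemma \ref{lc} now gives
$E(w_k^2\mid A_k)\le C/p_{k+1}^2$.

Next let $i\le k<j$. By symmetry we can take $j=k+1$. From (\ref{freud})
and Lemma \ref{lc},
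\[
t_{ij}\le\frac{E(|w_i-w_j|;A_{k+1})}{P(A_k)}
\le\frac{2E(|w_{k+1}|\mid A_{k+1})}{p_{k+1}}\le\frac C{p_{k+1}^2}.
\]

Finally let $k<i<j$, say $i=k+1$ and $j=k+2$. Put $G=\sum_bg(b)$. From
(\ref{freud}) and Lemma \ref{lc},
\[
t_{ij}=\frac{2\sum_b|b|g(b)}{g(0)}\le C\Big(\frac{G}{P(A_k)}\Big)^2 .
\]
Given $A_{k+2}$, the variables $w_1,\dots,w_{k+2}$ are exchangeable with
sum zero. So the variance of $w_{k+1}+w_{k+2}$ is $2k/(k+1)\ge1$ times
that of $w_{k+2}$. Lemma \ref{lc} yields
\[
G=P(A_{k+2})\,P(w_{k+1}+w_{k+2}=0\mid A_{k+2})
\le CP(A_{k+2})\,p_{k+2}=CP(A_{k+1}).
\]
Thus $t_{ij}\le C/p_{k+1}^2$ again, and (\ref{step}) follows.
\end{proof}

\section{Asymptotics of the diagonal}

We record two facts about the function $a$. The proof of the first
follows the approach of Meckes \cite{Meckes} to eigenfunctions of the
Laplacian.

\begin{lemma}\label{clt}
As $n\to\infty$, $\sqrt n\,a(U)$ converges in distribution to a standard
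normal variable, and $\sqrt n\,E|a(U)|\to\sqrt{2/\pi}$.
\end{lemma}

\begin{proof}
Put $R=U\Diag(\overline U_{11},\dots,\overline U_{nn})$. Differentiation
gives
\[
\|\nabla a(U)\|^2=\|R-R^*\|_{\rm HS}^2=2+2a(U)-2\re\Tr R^2 .
\]
For $n\ge4$, the function $\re\big(\Tr S^2\,\overline{(\Tr S)^2}\big)$
equals $\chi_{\lambda'}(S)-\chi_{\lambda''}(S)$, where
$\lambda'=(2,0,\dots,0,-2)$ and $\lambda''=(1,1,0,\dots,0,-1,-1)$.
Substituting $S=DU$ and averaging over $D$, we get
\[
2\re\Tr R^2=\sum_i|U_{ii}|^4+a_{\lambda'}(U)-a_{\lambda''}(U).
\]
The first sum has expectation $2/(n+1)$. By (\ref{norm}) and Lemma
\ref{small} it follows that $\|\nabla a\|^2\to2$ in $L^1$.

Let $X=\sqrt n\,a(U)$ and $\varphi(\theta)=Ee^{\im\theta X}$. The
Laplacian of $a$ is $-2na$, so integration by parts gives
\[
\varphi'(\theta)=-\tfrac12\theta\,E\big(\|\nabla a\|^2e^{\im\theta X}\big)
=-\theta\big(\varphi(\theta)+o(1)\big),
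\]
where $o(1)$ is uniform in $\theta$. Hence
$\varphi(\theta)\to e^{-\theta^2/2}$. Since $EX^2\le1$, the first
absolute moments converge too.
\end{proof}

\begin{lemma}\label{var}
For fixed $\Lambda\in\cT$, the variable $a(V\Lambda V^*)$ has mean
$b=(|\Tr\Lambda|^2-1)/(n+1)$ and variance at most $16(1+b)/n$.
\end{lemma}

\begin{proof}
Schur's lemma gives $Ea_\lambda(V\Lambda V^*)=q_\lambda\chi_\lambda(\Lambda)$,
which yields the mean. The function $f(V)=a(V\Lambda V^*)$ satisfies
$\|\nabla f\|^2\le16(1+f)$. The smallest nonzero value of $c_\lambda$,
over all representations, is $n$. So the Poincar\'e inequality gives the
bound for the variance.
\end{proof}

\section{Prescribed eigenvalues}

In this section $\Lambda=\Diag(z_1,\dots,z_n)\in\cT$ is deterministic,
and $\nu_\Lambda$ is the distribution of $DV\Lambda V^*$. Put
$\Delta(\Lambda)=\prod_{i<j}|z_i-z_j|$ and
\[
\cE(y)=\sum_{j\ge1}\frac{|\Tr\Lambda^j|^2}{j}\,y^j
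=-\sum_{i,l=1}^n\log|1-yz_i\overline z_l|\qquad(0<y<1).
\]
To measure how evenly the eigenvalues are spread, let $M=M(\Lambda)$ be
the least number in $[1,\infty]$ such that
\begin{equation}\label{M}
\cE(y)\le n\log\Big(1+\frac Mn\,\frac y{1-y}\Big)
\qquad\text{for all }0<y<1 .
\end{equation}
For the $n$th roots of unity $\cE(y)=-n\log(1-y^n)$, and $M=1$ because
$ny^{n-1}\le1+y+\dots+y^{n-1}$. Letting $y\to0$ and $y\to1$ in
(\ref{M}), we see that
\begin{equation}\label{ends}
|\Tr\Lambda|^2\le M,\qquad n\,\Delta(\Lambda)^{-2/n}\le M .
\end{equation}
The second inequality, Weyl's character formula and Hadamard's
inequality imply
\begin{equation}\label{had}
|\chi_\lambda(\Lambda)|^2\le n^n/\Delta(\Lambda)^2\le M^n .
\end{equation}
For moderate $|\lambda|$ we need better bounds.

\begin{lemma}\label{char}
Let $\Sigma_k=\sum_{|\lambda|=k}|\chi_\lambda(\Lambda)|^2$. For every
$\tau>0$,
\begin{align}
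\Sigma_k&\le(1+1/\tau)^{2k}e^{3M\tau},\label{A}\\
\Sigma_k&\le e^{4k/\tau+\tau}(1+M\tau/n)^n.\label{B}
\end{align}
\end{lemma}

\begin{proof}
For partitions $\alpha,\beta$ put
\[
s_{\alpha,\beta}=\sum_\zeta(-1)^{|\zeta|}
s_{\alpha/\zeta}(z)\,s_{\beta/\zeta'}(\overline z),
\]
where $\zeta'$ is the conjugate partition. By Koike's formula
\cite{Koike}, $\chi_\lambda(\Lambda)=s_{\alpha,\beta}$ when $\alpha$
consists of the positive coordinates of $\lambda$ and $\beta$ consists
of those of $-\lambda$.

Regard symmetric functions as polynomials in $\xi_j=p_j/\sqrt j$, where
$p_j$ is the $j$th power sum. In each degree, the Schur functions and
the monomials $\prod_j\xi_j^{m_j}/\sqrt{m_j!}$ are two orthonormal bases
for the Hall inner product. The adjoint of multiplication by $\xi_j$ is
$\partial_j=\partial/\partial\xi_j$. Therefore the dual Cauchy identity
gives
\[
s_{\alpha,\beta}=\exp\Big(-\sum_j\partial_j\overline\partial_j\Big)
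s_\alpha(\xi)s_\beta(\overline\xi)
\qquad\text{at }\xi_j=\Tr\Lambda^j/\sqrt j .
\]
For fixed $|\alpha|$ and $|\beta|$, the sum of $|s_{\alpha,\beta}|^2$ is
the squared norm of a linear functional, so it can be computed in the
monomial basis. The polynomials
$H_{pq}=e^{-\partial\overline\partial}\xi^p\overline\xi^q/\sqrt{p!q!}$
are the orthonormal Hermite polynomials of a standard complex normal
variable. Mehler's formula in the plane says that
\[
\sum_{p,q\ge0}r^{p+q}|H_{pq}(\xi)|^2
=\frac1{1-r^2}\exp\Big(\frac{2r}{1+r}|\xi|^2\Big).
\]
Hence for $0<x<1$,
\[
x^{2k}\Sigma_k\le\sum_{\alpha,\beta}x^{|\alpha|+|\beta|}|s_{\alpha,\beta}|^2
=\prod_{j\ge1}\frac1{1-x^{2j}}
\exp\Big(\frac{2x^j}{1+x^j}\,\frac{|\Tr\Lambda^j|^2}j\Big).
\]
Here
\[
\sum_j\log\frac1{1-x^{2j}}\le\frac{\pi^2}6\,\frac{x^2}{1-x^2}\le\frac x{1-x}.
\]
For (\ref{A}) choose $x/(1-x)=\tau$, and use $2x^j/(1+x^j)\le2x^j$ and
$\cE(x)\le M\tau$. For (\ref{B}) choose $x=y^2$ with $y/(1-y)=\tau$, and
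use $2x^j/(1+x^j)\le y^j$ and (\ref{M}).
\end{proof}

For the rest of the section we fix the very small time $t=\exp(-2^n)$.

\begin{lemma}\label{sum}
There is an absolute constant $\delta>0$ such that $M\le\delta\sqrt n$
implies
\[
\sum_{|\lambda|\ge2}e^{-2tc_\lambda}q_\lambda|\chi_\lambda(\Lambda)|^2
\le CM^4/n^2 .
\]
\end{lemma}

\begin{proof}
Since $M\ge1$, a small $\delta$ forces $n$ to be large. Put
$Q_k=\sum_{|\lambda|=k}q_\lambda|\chi_\lambda(\Lambda)|^2$. We consider
four ranges of $k$.

If $2\le k\le n/1000$, we use Lemma \ref{small} and (\ref{A}) with
$\tau=k/M$:
\[
Q_k\le\Big(\frac{6e^3(k+M)^2}{kn}\Big)^k
\le\Big(\frac{250(k+M^2)}n\Big)^k
\le\Big(\frac{250(k+M^2)}n\Big)^2\,2^{2-k}.
\]
These terms add up to at most $CM^4/n^2$.

If $n/1000<k\le n^{5/4}$, then Lemma \ref{small} and (\ref{A}) with
$\tau=n^{3/8}$ give
\[
Q_k\le(4/5)^{n/1000}\exp(5n^{7/8})\le e^{-cn}.
\]

If $n^{5/4}<k\le n^2$, put $\tau=k/n$. Lemma \ref{large} and
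(\ref{casimir}) give $q_\lambda\le(C/\sqrt\tau)^{n-1}$. By (\ref{B}),
\[
Q_k\le\sqrt n\,\Big(\frac C{\sqrt\tau}+\frac{CM\sqrt\tau}n\Big)^n
\le\sqrt n\,(Cn^{-1/8}+C\delta)^n\le e^{-cn}.
\]

Finally consider a block $K<k\le2K$ with $K\ge n^2$. A balanced
$\lambda$ is determined by its gaps $\lambda_r-\lambda_{r+1}$. By
(\ref{s}) and comparison with the volume of a simplex, the number of
$\lambda$ with $|\lambda|\le2K$ is at most
\[
\frac{(4K+\sum_rr^*)^{n-1}}{(n-1)!\,\prod_rr^*}\le(CK/n^2)^{n-1}.
\]
In the block $q_\lambda\le(Cn^{3/2}/K)^{n-1}$ by Lemma \ref{large} and
(\ref{casimir}). The powers of $K$ cancel, and (\ref{had}) gives
\[
\sum_{K<k\le2K}Q_k\le M(CM/\sqrt n)^{n-1}\le4^{-n}.
\]
Take $K=2^in^2$ and include the factors $e^{-2tc_\lambda}$. The total
contribution of the blocks is at most
\[
4^{-n}\sum_{i\ge0}e^{-t2^i}\le C4^{-n}\log(1/t)=C2^{-n}. \qedhere
\]
\end{proof}

Let $G_t$ be an independent unitary distributed according to the heat
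kernel, so that $E\pi_\lambda(G_t)=e^{-tc_\lambda}I$ in every
irreducible representation. Let $\nu^t_\Lambda$ be the distribution of
$DV\Lambda V^*G_t$. We show that this smoothing is harmless by the usual
integration by parts of the Malliavin calculus.

\begin{lemma}\label{smooth}
If $\Delta(\Lambda)\ge1$, then
$\|\nu^t_\Lambda-\nu_\Lambda\|_1\le Cn^32^{-n}$.
\end{lemma}

\begin{proof}
Put $J(V)=\det(|V_{ij}|^2)$. This is the determinant of a stochastic
matrix, so $|J|\le1$. We first show that
\begin{equation}\label{logJ}
E\log|J(V)|\ge-Cn^3 .
\end{equation}
The function $F(Z)=\det\big((Z^{k-1})_{ii}\big)_{k,i=1}^n$ is a nonzero
homogeneous polynomial of degree $N=\binom n2$ with integer
coefficients. Let $Z$ have independent standard complex normal entries.
Jensen's formula, applied to one entry after another, bounds
$E\log|F(Z)|$ from below by the same expectation for the
lexicographically leading term. So
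\[
E\log|F(Z)|\ge NE\log|Z_{11}|\ge-N .
\]
In distribution $Z=U\Diag(\sigma)V$, where the singular values $\sigma_i$
are independent of $U,V$. The mean of $\log|F(U\Diag(\sigma)V)|$ over
$U,V$ is nondecreasing in each $\sigma_i$. Indeed, $\sigma_i$ may be
multiplied by a uniform phase, and circular means of subharmonic
functions are nondecreasing. Therefore
\[
E\log|F(Z)|\le NE\log\|Z\|+E\log|F(U)|\le N\log n+E\log|F(U)| .
\]
For $\Lambda'\in\cT$ we have
$|F(V\Lambda'V^*)|=\Delta(\Lambda')|J(V)|\le n^{n/2}|J(V)|$. Since $U$
is distributed as $V\Lambda'V^*$ with a suitable independent $\Lambda'$,
(\ref{logJ}) follows.

Let $0<\varepsilon<1$ and $\psi=J^2/(J^2+\varepsilon^2)$. By
(\ref{logJ}) and Markov's inequality,
\[
E(1-\psi)\le\varepsilon+P(J^2\le\varepsilon)
\le\varepsilon+Cn^3/\log(1/\varepsilon).
\]

Write $X=DV\Lambda V^*$ and fix a Hermitian matrix $H$. Move the pair
$(D,V)$ along $(De^{\im uB},Ve^{\im uA})$, where $B$ is real diagonal and
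$A$ is Hermitian with zero diagonal. Put $B'=V^*BV$ and $H'=V^*HV$. The
derivative of $X$ at $u=0$ equals $\im XH$ exactly when
\begin{equation}\label{system}
\sum_iB_{ii}|V_{ij}|^2=H'_{jj},\qquad
(z_l-z_j)A_{jl}=z_jH'_{jl}-z_lB'_{jl}\quad(j\ne l).
\end{equation}
Where $J\ne0$ this system has a unique solution, and the resulting $A$
is Hermitian. The solution defines a vector field $Y$ on that part of
$\cT\times\cU(n)$.

By Cramer's rule, the entries of $JB$ and $JA$ are polynomials of degree
at most $2n+2$ in the entries of $V$ and $\overline V$. The assumption
$\Delta(\Lambda)\ge1$ implies $|z_j-z_l|\ge2^{-n^2}$. So these
polynomials and their first derivatives are bounded by $e^{Cn^2}\|H\|$.
Hence
\[
\psi Y=\frac J{J^2+\varepsilon^2}\,JY
\]
is smooth everywhere, and its divergence is at most
$e^{Cn^2}\varepsilon^{-2}\|H\|$ in modulus. If $f$ is smooth and
$|f|\le1$, then
\[
\frac d{du}E\big(\psi f(Xe^{\im uH})\big)
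=E\big(\psi\,Y[f(Xe^{\im uH})]\big)
=-E\big({\rm div}(\psi Y)\,f(Xe^{\im uH})\big).
\]
It follows that
\[
|Ef(Xe^{\im H})-Ef(X)|\le2E(1-\psi)+e^{Cn^2}\varepsilon^{-2}\|H\| .
\]
Now write $G_t=e^{\im H}$ with $\|H\|\le\pi$. Since
$E\|G_t-I\|_{\rm HS}^2=2n(1-e^{-nt})$, we have $E\|H\|\le Cn\sqrt t$.
The choice $\varepsilon=t^{1/8}$ completes the proof.
\end{proof}

\begin{theorem}\label{fixed}
For every $n$ and every $\Lambda\in\cT$, with $M=M(\Lambda)$,
\begin{equation}\label{expansion}
\big\|\nu_\Lambda-\big(1+(|\Tr\Lambda|^2-1)\,a\big)\gamma\big\|_1
\le CM^2/n .
\end{equation}
In particular $\dtv(\nu_\Lambda,\gamma)\le CM/\sqrt n$. Moreover, outside
a set of Haar measure at most $CM^2/n$, every $S\in\cU(n)$ admits a
$D_0\in\cT$ with $\spec(D_0S)=\spec\Lambda$.
\end{theorem}

\begin{proof}
By (\ref{norm}) and (\ref{ends}), the function $(|\Tr\Lambda|^2-1)a$ has
$L^2$ norm at most $M/\sqrt n$. So (\ref{expansion}) is trivial if
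$M>\delta\sqrt n$. Otherwise $\Delta(\Lambda)\ge1$ by (\ref{ends}), and
Lemmas \ref{sum} and \ref{smooth} apply. We have
\[
E\pi_\lambda(DV\Lambda V^*G_t)
=e^{-tc_\lambda}\,\frac{\chi_\lambda(\Lambda)}{d_\lambda}\,P_\lambda .
\]
By Fourier inversion, the density of $\nu_\Lambda^t$ is
\[
1+e^{-2nt}(|\Tr\Lambda|^2-1)\,a
+\sum_{|\lambda|\ge2}e^{-tc_\lambda}\chi_\lambda(\Lambda)\,\overline{a_\lambda}.
\]
The last sum has $L^2$ norm at most $CM^2/n$ by (\ref{norm}) and Lemma
\ref{sum}. Replacing $e^{-2nt}$ by $1$ and $\nu^t_\Lambda$ by
$\nu_\Lambda$ costs at most $C/n$. This proves (\ref{expansion}), and
the bound on the distance follows.

Let $u$ be the Haar measure of the set of those $S$ for which no $D_0$
exists. This set is a null set of $\nu_\Lambda$. So (\ref{expansion})
and the Cauchy--Schwarz inequality give $u\le CM^2/n+M\sqrt{u/n}$,
whence $u\le CM^2/n$.
\end{proof}

Thus $\nu_\Lambda$ is asymptotically Haar when $M=o(\sqrt n)$. The order
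$\sqrt n$ cannot be exceeded by either of the two quantities in
(\ref{ends}).

\begin{theorem}\label{sharp}
Let $\Lambda=\Lambda(n)$. If $|\Tr\Lambda|^2/\sqrt n\to\infty$, or if
$\sqrt n\,\Delta(\Lambda)^{-2/n}\to\infty$, then
$\dtv(\nu_\Lambda,\gamma)\to1$.
\end{theorem}

\begin{proof}
In the first case, Lemma \ref{var} and Chebyshev's inequality show that
$\sqrt n\,a\to\infty$ in $\nu_\Lambda$-probability. Under $\gamma$ its
second moment is at most $1$.

For the second case, consider $(D,V)\mapsto DV\Lambda V^*$ as a map from
$\cT\times(\cU(n)/\cT)$ to $\cU(n)$. These manifolds have equal
dimension and equal volume. By (\ref{system}) the differential is block
triangular, and the Jacobian is $\Delta(\Lambda)^2|J(V)|$. Fix $K>0$.
The event $\sum_{i,j}|V_{ij}|^4\le K$ has probability at least $1-2/K$,
and on it $|J(V)|\le(K/n)^{n/2}$. So its image has $\nu_\Lambda$-measure
at least $1-2/K$ and Haar measure at most
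$\Delta(\Lambda)^2(K/n)^{n/2}$, which tends to zero. Now let
$K\to\infty$.
\end{proof}

\section{Asymptotic behaviour of the moduli of powers}

To apply Theorem \ref{fixed} to the eigenvalues of $U^m$, we recall two
results. By Rains \cite{Rains}, for $m\le n$ the spectrum of $U^m$ is
distributed as the union of the spectra of independent Haar unitaries
$U_1,\dots,U_m$. Their sizes $n_r$ are $\lfloor n/m\rfloor$ or
$\lceil n/m\rceil$ and add up to $n$. For $m>n$ the distribution is the
same as for $m=n$.

By \cite{DS} and \cite[Theorem 2.1]{DE}, we have
$E|\Tr U^j|^2=\min(j,n)$, and
\begin{equation}\label{moments}
E\prod_j|\Tr U^j|^{2b_j}=\prod_jj^{b_j}\,b_j!
\qquad\text{whenever }\sum_jjb_j\le n .
\end{equation}
We write $X_j=|\Tr U^{jm}|^2/j$, and we evaluate $M$ and $\Delta$ on a
unitary through its eigenvalues.

\begin{lemma}\label{Mpower}
If $n\ge4$ and $m\le\sqrt n$, then $E\min\big(M(U^m)^2,n\big)\le Cm^2$.
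\end{lemma}

\begin{proof}
Write $\tau=y/(1-y)$, and let $y_0$ correspond to $\tau_0=n/m$. In the
model of Rains,
\[
\cE(y)=\sum_{r=1}^m\cE_r(y)+R(y),\qquad R(y)=\sum_{j\ge1}R_jy^j,\qquad
R_j=\frac1j\sum_{r\ne r'}\Tr U_r^j\,\overline{\Tr U_{r'}^j},
\]
where $\cE_r$ is the function $\cE$ of $U_r$. The $U_r$ can be multiplied
by independent phases. This shows that the $R_j$ are orthogonal and that
$j^2ER_j^2\le\min(mj,n)^2$. By Minkowski's inequality,
\[
\Big\|\sup_y|R(y)|\Big\|_{L^2}\le\int_0^1\|R'(y)\|_{L^2}\,dy
\le C\int_0^1\min(mu^{-3/2},nu^{-1/2})\,du\le C\sqrt{mn}.
\]
The joint eigenvalue density gives $E\Delta(U_r)^{-2}=1/n_r!$, and
$\prod_r1/n_r!\le m^n/n!\le(em/n)^n$. Hence the event
\[
\Omega=\Big\{\sup_y|R(y)|\le n,\quad
\prod_r\Delta(U_r)^{-2}\le(e^2m/n)^n\Big\}
\]
has probability at least $1-Cm/n$.

For $|\zeta|=1$ we have $|1-y\zeta|^2\ge y|1-\zeta|^2$. Together with
$\log(1/y)\le1/\tau$ this gives
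\[
\cE_r(y)\le n_r\log(1+\tau)+\frac{n_r^2}{2\tau}-\log\Delta(U_r)^2 .
\]
Since $n_r\le2\tau_0$, on $\Omega$ we obtain
\begin{equation}\label{big}
\cE(y)\le n\log(2e^4m\tau/n)\qquad(\tau\ge\tau_0).
\end{equation}

Now let $\tau\le\tau_0$. On $\Omega$ we have $\cE(y)\le\cE(y_0)\le5n$,
so $n(e^{\cE(y)/n}-1)\le C\cE(y)$. Put $L=\lfloor n/(2m)\rfloor$ and
\[
X^*=\max_{l\le L}\frac{X_1+\dots+X_l}l .
\]
Split the series $\cE(y)=\sum_jX_jy^j$ at $L$. Using partial summation,
$y_0^{-L}\le2$ and $Ly^L\le\tau$, we get
\[
\cE(y)\le X^*\tau+5n(y/y_0)^L\le(X^*+Cm)\tau .
\]
Together with (\ref{big}), this shows that $M(U^m)\le C(X^*+m)$ on
$\Omega$.

By (\ref{moments}), the variables $X_1,\dots,X_L$ are uncorrelated, with
mean $m$ and variance $m^2$. They are nonnegative, so at the cost of a
factor $2$ we may restrict $l$ in the maximum to the powers of $2$ and
$L$. The $l$th average has standard deviation $m/\sqrt l$, and summing
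over these $l$ gives $\|X^*\|_{L^2}\le Cm$. The complement of $\Omega$
contributes at most $Cm$ to the expectation in the lemma.
\end{proof}

\begin{theorem}\label{powers}
Let $m=m(n)$ be positive integers and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $m=o(\sqrt n)$, then (\ref{main}) holds, and
\[
\dtv(|U^m|,|U|)=(1+o(1))\,\frac{m-1}{\sqrt{2\pi n}} .
\]
\item[(ii)] $\dtv(|U^m|,|U|)\to0$ if and only if $m=o(\sqrt n)$. If
$m/\sqrt n\to\infty$, then this distance tends to $1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Given $\spec U=\spec\Lambda$, the array $|U^m|$ is distributed as
$|DV\Lambda^mV^*|$. Let $\eta$ be the left side of (\ref{expansion}) for
$\Lambda^m$. Besides (\ref{expansion}), we have the trivial bound
\[
\eta\le2+|X_1-1|/\sqrt n\le3+(X_1-1)^2/n .
\]
So Lemma \ref{Mpower} and (\ref{moments}) give $E\eta\le Cm^2/n$.

The map $S\mapsto|S|$ does not increase the norm of the error. It
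preserves the norm of the measure $a\gamma$, because $a(S)$ is a
function of $|S|$. Hence the distance in (\ref{main}) equals
\begin{equation}\label{lead}
\tfrac12\,E|a(V)|\;E|X_1-1|+O(m^2/n).
\end{equation}
By (\ref{moments}), $X_1/m$ converges with all its moments to an
exponential variable $\xi$ of mean $1$. Therefore
$E|X_1-1|=E|m\xi-1|+o(m)$, and
\[
E|m\xi-1|=2me^{-1/m}-m+1\ge m\log2 .
\]
Now Lemma \ref{clt} gives (\ref{main}). If we average over the spectrum
before taking the norm, then $E|X_1-1|$ in (\ref{lead}) is replaced by
$EX_1-1=m-1$. This proves the second formula for $m\ge2$, and for $m=1$
it is trivial.

(ii) Put $m'=\min(m,n)$. By the theorem of Rains, $\Tr U^m$ is
distributed as a sum of $m'$ independent rotation invariant variables.
Each has second absolute moment $1$ and fourth absolute moment at most
$2$. So $EX_1=m'$ and $EX_1^2\le2m'^2$. Lemma \ref{var} yields
\begin{equation}\label{two}
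Ea(U^m)=\frac{m'-1}{n+1},\qquad
E\Big(a(U^m)-\frac{X_1-1}{n+1}\Big)^2\le\frac{32}n,
\end{equation}
and $Ea(U^m)^2\le32/n+2m'^2/n^2$. For probability measures $\mu,\nu$,
the Cauchy--Schwarz inequality gives
$|\int a\,d(\mu-\nu)|^2\le\|\mu-\nu\|_1\int a^2\,d(\mu+\nu)$. Consequently
\[
\dtv(|U^m|,|U|)\ge c\,\frac{(m'-1)^2}{n+m'^2}.
\]
Together with (i), this proves the equivalence.

If $m/\sqrt n\to\infty$, then $X_1/m'$ tends to $\xi$ in distribution by
Lyapunov's central limit theorem. By (\ref{two}),
$\sqrt n\,a(U^m)\to\infty$ in probability, while $\sqrt n\,a(U)$ is
tight. So the distance tends to $1$.
\end{proof}

\section{Independence of the moduli and the eigenvalues}

Let $\mu$ be the distribution of $\spec U$. For a fixed unitary $S$, let
$\mu_S$ be the distribution of $\spec(DS)$, in which only the $n$ phases
are random.

\begin{theorem}\label{indep}
The total variation distance between the joint distribution of
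$(|U|,\spec U)$ and the product of its marginals is
\[
(1+o(1))\,\frac1e\sqrt{\frac2{\pi n}}
\]
as $n\to\infty$. The integral $\int\dtv(\mu_S,\mu)\,d\gamma(S)$ has the
same asymptotics.
\end{theorem}

\begin{proof}
The first statement is (\ref{main}) with $m=1$. For the second, observe
that $(U,\spec(DU))$ and $(DU,\spec U)$ have the same distribution. Its
distance from $\gamma\otimes\mu$ can be computed by conditioning on
either coordinate. Hence
\[
\int\dtv(\mu_S,\mu)\,d\gamma(S)=\int\dtv(\nu_\Lambda,\gamma)\,d\mu(\Lambda).
\]
As in the proof of Theorem \ref{powers}, the right side is given by
(\ref{lead}) with $m=1$.
\end{proof}

One additional real parameter is enough to destroy the independence.

\begin{theorem}
For every $n\ge2$, the joint distribution of the pair
$(|U|,\arg U_{11})$ and of $\spec U$ is singular with respect to the
product of their distributions.
\end{theorem}

\begin{proof}
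By Karabegov \cite{Kar}, the map $S\mapsto(|S_{ij}|^2)$ into the doubly
stochastic matrices is a submersion almost everywhere. So
$(|U_{ij}|^2)$ has a density on an affine space of dimension $(n-1)^2$.
The angle $\arg U_{11}$ is uniform and independent of $|U|$, and the
spectrum has a density. Thus the product distribution is absolutely
continuous on a manifold of dimension $(n-1)^2+1+n=n^2-n+2$.

Almost surely $U$ has simple spectrum and no zero entry. Conjugation by
a diagonal unitary then makes $U_{12},\dots,U_{1n}$ positive, without
changing $|U|$, $\arg U_{11}$ or $\spec U$. So the joint distribution is
carried by a smooth image of a manifold of dimension $n^2-n+1$. This
image is a null set of the product distribution.
\end{proof}

We have not determined the limit of the distance in Theorem \ref{powers}
when $m/\sqrt n$ tends to a positive constant. Also, Theorem \ref{indep}
concerns most matrices $S$ and does not cover any explicitly given
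sequence.

\begin{thebibliography}{99}

\bibitem{Berk} G. Berkolaiko, Spectral gap of doubly stochastic matrices
generated from equidistributed unitary matrices, J. Phys. A {\bf 34}
(2001), L319--L326.

\bibitem{BLP} P. Br\"and\'en, J. Leake and I. Pak, Lower bounds for
contingency tables via Lorentzian polynomials, Israel J. Math. {\bf 253}
(2023), 43--90; numbering as in arXiv:2008.05907.

\bibitem{DE} P. Diaconis and S. N. Evans, Linear functionals of
eigenvalues of random matrices, Trans. Amer. Math. Soc. {\bf 353} (2001),
2615--2633.

\bibitem{DS81} P. Diaconis and M. Shahshahani, Generating a random
permutation with random transpositions, Z. Wahrsch. Verw. Gebiete
{\bf 57} (1981), 159--179.

\bibitem{DS} P. Diaconis and M. Shahshahani, On the eigenvalues of random
matrices, J. Appl. Probab. {\bf 31A} (1994), 49--62.

\bibitem{ER} P. Etingof and E. Rains, Bounds for asymptotic characters of
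simple Lie groups, arXiv:2405.10341.

\bibitem{Fried} S. Friedland, On inverse multiplicative eigenvalue
problems for matrices, Linear Algebra Appl. {\bf 12} (1975), 127--137.

\bibitem{HMMS} J. Huh, J. P. Matherne, K. M\'esz\'aros and A. St.~Dizier,
Logarithmic concavity of Schur and related polynomials, Trans. Amer.
Math. Soc. {\bf 375} (2022), 4411--4427.

\bibitem{Jiang} T. Jiang, How many entries of a typical orthogonal matrix
can be approximated by independent normals?, Ann. Probab. {\bf 34}
(2006), 1497--1529.

\bibitem{JM} T. Jiang and Y. Ma, Distances between random orthogonal
matrices and independent normals, arXiv:1704.05205.

\bibitem{Kar} A. V. Karabegov, A mapping from the unitary to doubly
stochastic matrices and symbols on a finite set, AIP Conf. Proc.
{\bf 1079} (2008); arXiv:0806.2357.

\bibitem{Koike} K. Koike, On the decomposition of tensor products of the
representations of the classical groups: by means of the universal
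characters, Adv. Math. {\bf 74} (1989), 57--86.

\bibitem{KS} T. Kottos and U. Smilansky, Periodic orbit theory and
spectral statistics for quantum graphs, Ann. Physics {\bf 274} (1999),
76--124.

\bibitem{LZ} J. Leake and Z. Zhang, Bounding and approximating Kostka
numbers, arXiv:2611.14322.

\bibitem{Meckes} E. Meckes, On the approximate normality of
eigenfunctions of the Laplacian, Trans. Amer. Math. Soc. {\bf 361}
(2009), 5377--5399.

\bibitem{PR} D. Petz and J. R\'effy, On asymptotics of large Haar
distributed unitary matrices, Period. Math. Hungar. {\bf 49} (2004),
103--117; arXiv:math/0310338.

\bibitem{Rains} E. M. Rains, Images of eigenvalue distributions under
power maps, Probab. Theory Related Fields {\bf 125} (2003), 522--538.

\bibitem{Stewart} K. Stewart, Total variation approximation of random
orthogonal matrices by Gaussian matrices, arXiv:1704.06641.

\bibitem{Tanner} G. Tanner, Unitary-stochastic matrix ensembles and
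spectral statistics, J. Phys. A {\bf 34} (2001), 8485--8500.

\end{thebibliography}
\end{document}
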